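# A Short Proof of Local Quadratic Convergence for Newton's Method on the Essential Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmke, Hüper, Lee and Moore introduced three Newton iterations on the manifold of essential matrices, based on the exponential map, the Cayley transform and the singular value decomposition. We give a short, self-contained proof of their main theorem. For any smooth cost function, each of the three Newton maps is well defined and smooth near a nondegenerate critical point, has zero derivative there, and converges to it locally quadratically. The proof uses one application of the inverse function theorem, one matrix identity and Taylor's formula. It needs no Riemannian geometry and no quotient spaces, and it does not compute the derivative of the Newton step.

## 1. Introduction

Longuet-Higgins (1981) encoded the relative pose of two calibrated cameras in the essential matrix. For noisy data this matrix is estimated by minimizing a least squares cost over the manifold $\mathcal E$ of normalized essential matrices. Ma et al. (2001) used a Riemannian Newton method for this purpose. Helmke et al. (2007a) gave three cheaper iterations, and their main result, Theorem 4.1, states that all three converge locally quadratically to a nondegenerate critical point. Their proof differentiates a lift of the iteration to $SO_3\times SO_3$ and relies on two principal bundle arguments.

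There are also general convergence theorems for Newton's method on manifolds. See Smith (1994), Absil et al. (2008, Theorem 6.3.2) and Boumal (2023, Chapter 6) for the Riemannian setting, and Helmke et al. (2007b) and Manton (2015) for pairs of parameterizations. The shortest earlier proof known to us is that of Sprecher (2016). He writes the critical point as the image of a tangent vector at the current iterate, and applies Taylor's formula to the pulled-back cost. We borrow this use of Taylor's formula. To apply any of these theorems on $\mathcal E$, one must still verify that the three parameterizations satisfy its hypotheses.

We shorten both the verification and the convergence argument. A single normal form for matrices near $\mathcal E$ gives the manifold structure, a chart, and the smoothness of the SVD projection. We then carry the factors $U,V$ of $E=UE_0V^\top$ along with this chart. As seen from the point with coordinate $y$, the critical point has coordinate exactly $-y$, and the theorem follows in a few lines.

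Section 2 fixes the notation, Section 3 proves the normal form, and Section 4 contains the convergence proof. Conclusions follow in Section 5. The Appendix compares the argument with earlier proofs and records the origin of its ingredients.

## 2. Problem Formulation

Let $SO_3$ be the rotation group and $\mathfrak{so}_3$ the space of skew-symmetric $(3\times3)$-matrices. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm on $\mathbb R^5$. Put $E_0:=\operatorname{diag}(1,1,0)$.

A normalized essential matrix is a product $\Omega R$ with $R\in SO_3$, $\Omega\in\mathfrak{so}_3$ and $\|\Omega\|=\sqrt2$. These $\Omega$ are exactly the matrices $UE_0\Gamma U^\top$, where $U\in SO_3$ and $\Gamma$ is the quarter turn about the third axis. The normalized essential matrices therefore form the set

$$\mathcal E=\{UE_0V^\top \mid U,V\in SO_3\}. \tag{1}$$

We call $(U,V)$ a *frame* of $E=UE_0V^\top$. Frames are not unique.

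Given corresponding image points $\widehat m_1^{(i)},\widehat m_2^{(i)}\in\mathbb R^3$, the cost to be minimized on $\mathcal E$ is

$$f(E)=\frac1{2n}\sum_{i=1}^n\big(\widehat m_1^{(i)\top}E\,\widehat m_2^{(i)}\big)^2. \tag{2}$$

Only the smoothness of $f$ will be used.

## 3. Geometry of the Essential Manifold

### 3.1. Three Parameterizations

Following Helmke et al. (2007a), define for $x\in\mathbb R^5$

$$\Omega_1(x):=\frac1{\sqrt2}\begin{bmatrix}0&-\frac{x_3}{\sqrt2}&x_2\\ \frac{x_3}{\sqrt2}&0&-x_1\\-x_2&x_1&0\end{bmatrix},\qquad 
\Omega_2(x):=\frac1{\sqrt2}\begin{bmatrix}0&\frac{x_3}{\sqrt2}&x_5\\-\frac{x_3}{\sqrt2}&0&-x_4\\-x_5&x_4&0\end{bmatrix}, \tag{3}$$

and put

$$T(x):=\Omega_1(x)E_0-E_0\Omega_2(x)=\frac1{\sqrt2}\begin{bmatrix}0&-\sqrt2\,x_3&-x_5\\ \sqrt2\,x_3&0&x_4\\-x_2&x_1&0\end{bmatrix}. \tag{4}$$

Let $\operatorname{Cay}(\Omega):=(I+\frac12\Omega)(I-\frac12\Omega)^{-1}$. If $X=\sum_{i=1}^3\sigma_iu_iv_i^\top$ is a singular value decomposition with $\sigma_1\ge\sigma_2>\sigma_3\ge0$, the SVD projection of $X$ is

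$$\pi(X):=u_1v_1^\top+u_2v_2^\top\in\mathcal E. \tag{5}$$

This equals $X(\sigma_1^{-1}v_1v_1^\top+\sigma_2^{-1}v_2v_2^\top)$. The second factor is determined by $X^\top X$, so (5) does not depend on the decomposition chosen. It is immediate from (5) that

$$\pi(E)=E\quad(E\in\mathcal E),\qquad \pi(UXV^\top)=U\pi(X)V^\top\quad(U,V\in SO_3). \tag{6}$$

The three parameterizations at $E_0$ are

$$\begin{aligned}
\mu(x)&:=e^{\Omega_1(x)}E_0\,e^{-\Omega_2(x)},\\
\mu^{\rm Cay}(x)&:=\operatorname{Cay}(\Omega_1(x))\,E_0\operatorname{Cay}(-\Omega_2(x)),\\
\mu^{\rm SVD}(x)&:=\pi(E_0+T(x)).
\end{aligned} \tag{7}$$

Throughout, $\nu$ denotes any one of them, and $\nu_{(U,V)}(x):=U\nu(x)V^\top$.

### 3.2. A Normal Form

**Lemma 3.1.**

*(a) The set $\mathcal E$ is a five-dimensional embedded submanifold of $\mathbb R^{3\times3}$. Each $\mu_{(U,V)}$ maps a neighborhood of $0$ diffeomorphically onto a neighborhood of $UE_0V^\top$ in $\mathcal E$.*

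*(b) Each $\nu$ is defined and smooth near $0$, and $\nu(x)=\mu(x)+O(|x|^2)$.*

**Proof:** Let $\mathcal N$ be the four-dimensional space of symmetric block diagonal matrices with blocks of sizes 2 and 1. Consider

$$\Phi:\mathbb R^5\times\mathcal N\to\mathbb R^{3\times3},\qquad \Phi(x,S):=e^{\Omega_1(x)}(E_0+S)\,e^{-\Omega_2(x)}. \tag{8}$$

Its derivative at the origin is $(x,S)\mapsto T(x)+S$, which is bijective by (4). By the inverse function theorem, $\Phi$ maps some set $\{|x|<r,\ \|S\|<r\}$ with $r\le\frac12$ diffeomorphically onto an open neighborhood $\mathcal W$ of $E_0$.

On this set $E_0+S=\operatorname{diag}(P,\delta)$, where $P$ is symmetric with eigenvalues greater than $\frac12$, and $|\delta|<\frac12$. Thus $\sigma_2>\sigma_3$, and in (5) we may take $u_i=v_i$, $i=1,2$, to be orthonormal eigenvectors of the block $P$. This gives $\pi(E_0+S)=E_0$. By (6),

$$\pi(\Phi(x,S))=\Phi(x,0)=\mu(x). \tag{9}$$

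In particular, $\pi$ is smooth on $\mathcal W$.

(a) If $\Phi(x,S)\in\mathcal E$, then $\pi$ fixes this point, so (9) and the injectivity of $\Phi$ give $S=0$. Conversely, $\Phi(x,0)\in\mathcal E$. Hence $\Phi^{-1}$ maps $\mathcal E\cap\mathcal W$ onto the slice $S=0$. This proves (a) at $E_0$, and the linear isometry $X\mapsto UXV^\top$, which preserves $\mathcal E$, carries the statement to $UE_0V^\top$.

(b) Both $e^\Omega$ and $\operatorname{Cay}(\Omega)$ are smooth and equal $I+\Omega+O(\|\Omega\|^2)$. This settles the Cayley case, and also gives $E_0+T(x)=\mu(x)+O(|x|^2)$. Now apply $\pi$, which is smooth, hence Lipschitz, near $E_0$ and which fixes $\mu(x)$. We obtain $\mu^{\rm SVD}(x)=\mu(x)+O(|x|^2)$. □

## 4. The Algorithm

### 4.1. The Newton Map

Let $f:\mathcal E\to\mathbb R$ be smooth and let $(U,V)$ be a frame of $E$. Let $H$ be the Hessian matrix of $g:=f\circ\mu_{(U,V)}$ at $0$. If $H$ is invertible, set

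$$x^{\rm opt}:=-H^{-1}\nabla g(0),\qquad s(E):=\nu_{(U,V)}(x^{\rm opt}), \tag{10}$$

provided $\nu$ is defined at $x^{\rm opt}$. This is the map of Helmke et al. (2007a, Eqs. (72), (74) and (75)). The step is always computed with $\mu$, while the update uses $\nu$.

**Lemma 4.1.** *The eigenvalues of $H$, and the existence and value of $s(E)$, do not depend on the frame of $E$.*

**Proof:** By (3), the map $x\mapsto(\Omega_1(x),\Omega_2(x))$ is a linear isometry onto the pairs $(\Omega,\Psi)\in\mathfrak{so}_3\times\mathfrak{so}_3$ with $E_0(\Omega+\Psi)E_0=0$. Hence $x\mapsto(A,B):=(U\Omega_1(x)U^\top,V\Omega_2(x)V^\top)$ is a linear isometry onto

$$\mathfrak m_E:=\{(A,B)\in\mathfrak{so}_3\times\mathfrak{so}_3\mid EE^\top AE+EBE^\top E=0\}. \tag{11}$$

In these variables $g$ becomes $f(e^AEe^{-B})$, and $x^{\rm opt}$ becomes the unique stationary point on $\mathfrak m_E$ of the second order Taylor polynomial of this function at $0$. The three updates become

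$$e^AEe^{-B},\qquad \operatorname{Cay}(A)\,E\operatorname{Cay}(-B),\qquad \pi(E+AE-EB).$$

None of these descriptions involves the frame. □

### 4.2. Local Quadratic Convergence

As usual, a critical point of $f$ is *nondegenerate* if the Hessian there is invertible in one, and hence in every, chart. It need not be a minimum.

**Theorem 4.1.** *Let $f:\mathcal E\to\mathbb R$ be smooth, let $E_*$ be a nondegenerate critical point of $f$, and let $\nu\in\{\mu,\mu^{\rm Cay},\mu^{\rm SVD}\}$. Then there are $\rho,C>0$ such that $s$ is defined and smooth on $\{E\in\mathcal E\mid\|E-E_*\|<\rho\}$ and satisfies there*

$$\|s(E)-E_*\|\le C\,\|E-E_*\|^2. \tag{12}$$

*In particular, $\mathrm Ds(E_*)=0$, and the iteration of $s$ converges locally quadratically to $E_*$.*

**Proof:** Fix a frame $(U_*,V_*)$ of $E_*$. For $y\in\mathbb R^5$ put

$$U_y:=U_*e^{\Omega_1(y)},\qquad V_y:=V_*e^{\Omega_2(y)},\qquad E_y:=U_yE_0V_y^\top=\mu_{(U_*,V_*)}(y).$$

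By Lemma 3.1(a), $y$ is a smooth coordinate on $\mathcal E$ near $E_*$, and so $|y|=O(\|E_y-E_*\|)$. By Lemma 4.1 we may compute $s(E_y)$ in the frame $(U_y,V_y)$. Write $\mu_y,\nu_y$ for the parameterizations in this frame. Since $\Omega_1$ and $\Omega_2$ are linear,

$$\mu_y(-y)=U_*\,e^{\Omega_1(y)}e^{-\Omega_1(y)}\,E_0\,e^{\Omega_2(y)}e^{-\Omega_2(y)}\,V_*^\top=E_*. \tag{13}$$

By the chain rule, $-y$ is therefore a critical point of $g_y:=f\circ\mu_y$. Let $H_y$ be the Hessian of $g_y$ at $0$. As $g_y(x)$ is jointly smooth in $(x,y)$, Taylor's formula gives

$$0=\nabla g_y(-y)=\nabla g_y(0)-H_y\,y+O(|y|^2). \tag{14}$$

By nondegeneracy $H_0$ is invertible, so $H_y^{-1}$ exists and is smooth and bounded for small $y$. The Newton step is then smooth in $y$, and by (14) it equals

$$x_y:=-H_y^{-1}\nabla g_y(0)=-y+O(|y|^2). \tag{15}$$

Thus $s(E_y)=U_y\,\nu(x_y)V_y^\top$ is defined and smooth for small $y$. Applying Lemma 3.1(b), (15) and (13) in turn,

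$$s(E_y)=\mu_y(x_y)+O(|y|^2)=\mu_y(-y)+O(|y|^2)=E_*+O(|y|^2). \tag{16}$$

The constants do not depend on $y$, because multiplication by $U_y$ and $V_y^\top$ preserves the norm. This proves (12) and $\mathrm Ds(E_*)=0$.

Finally, decrease $\rho$ so that $C\rho\le\frac12$. Then $s$ maps the $\rho$-neighborhood of $E_*$ into itself, and its iterates $s^k$ satisfy there

$$C\,\|s^k(E)-E_*\|\le\big(C\,\|E-E_*\|\big)^{2^k}\le2^{-2^k}. \qquad\square$$

**Remark 4.1.** The implementation in Helmke et al. (2007a) replaces $H$ by a Gauss-Newton matrix unless $\lambda_{\min}(H)>\varepsilon$, for a prescribed $\varepsilon>0$. Suppose this inequality holds at $E_*$. By Lemma 4.1 and the continuity of $H_y$, it then holds in every frame of every nearby point. Started near $E_*$, the implementation therefore produces exactly the iterates of $s$ until it stops, and Theorem 4.1 applies. Their proof, like ours, concerns the Newton map $s$. We make no claim about the Gauss-Newton branch.

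## 5. Conclusions

We have reproved the main theorem of Helmke et al. (2007a) for all three projections and at every nondegenerate critical point of a smooth cost. The argument has three parts:

- The normal form (8) gives the chart and reduces the Cayley and SVD updates to the exponential one.
- The description (11) shows that the iteration does not depend on the frame.
- The identity (13) turns the convergence estimate into a Taylor expansion.

The brevity comes from the group structure of $\mathcal E$. The argument does not replace the general theorems on arbitrary manifolds.

## Appendix

### A.1. Comparison with Earlier Proofs

#### A.1.1. The Parameterizations

- *Earlier work:* Helmke et al. (2007a) obtain the manifold structure from a diffeomorphism with $\mathbb{RP}^2\times SO_3$. They prove smoothness of $\pi$, on a larger set than the theorem needs, through a proper group action and a principal bundle. Alternatively, one can identify $\pi$ as a nearest point map and use the theory of projection retractions in Absil and Malick (2012).
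- *Here:* Both facts, in the form needed, are read off from (9).

#### A.1.2. Independence of the Frame

- *Earlier work:* Helmke et al. (2007a) determine the stabilizer of $E_0$, transform the gradient and Hessian under it, and descend through a second bundle to obtain smoothness of $s$. The general theorems assume intrinsically defined parameterizations, so this point must be checked before they are applied.
- *Here:* Independence follows from (11), and smoothness from the formula $s(E_y)=U_y\nu(x_y)V_y^\top$.

#### A.1.3. The Error Estimate

- *Earlier work:* Helmke et al. (2007a) differentiate the Newton step with respect to $(U,V)$, using their Lemma 4.2. Manton (2015), under weaker smoothness assumptions, proves a perturbed Euclidean Newton theorem and transfers it to charts. Sprecher (2016) uses one retraction $R$ for both the Hessian and the update. He needs a vector $v$ with $R_p(v)=p_*$, where $p$ is the iterate and $p_*$ the critical point, with bounds uniform in $p$. He also needs a lemma comparing distances.
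- *Here:* The vector is $-y$, so no family of maps has to be inverted. All quantities are smooth functions of $(x,y)$ near the origin, which gives the uniform bounds. The three updates are treated together in (16).

### A.2. Origin of the Ingredients

The step from (14) to (15) is the classical Euclidean Newton estimate, and its use in this form on manifolds corresponds to Lemma 1 and Theorem 3 of Sprecher (2016). Exponential coordinates moved by group translation are standard for Newton's method on Lie groups (Owren and Welfert, 2000; Mahony and Manton, 2002). The frames $(U_y,V_y)$ appear in Eq. (99) of Helmke et al. (2007a), where only their derivative at $y=0$ is used. Identity (13) expresses that a geodesic can be retraced. The map (8) is the usual tubular neighborhood of a group orbit, written out explicitly. The space (11) is a horizontal space of the kind used for essential matrices by Tron and Daniilidis (2017). Our contribution is to combine these into the short proof above, which invokes none of the cited results.
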